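# Limits of Independent Screening Rules for Overlapping Group Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The screening rules of Lee and Xing discard a feature when one group containing it passes a test on an entire safe sphere. When groups overlap, less is needed: different groups may pass on different parts of the sphere. We determine how much this observation can improve screening. For a feature in $\Delta$ groups, independent tests lose a factor of at most $\coth(\ln 2/\Delta)$, and this constant is sharp for every even $\Delta$. If a collinearity parameter of the columns is at most $\tau\le\Delta$, the worst-case loss is $\Theta(\Delta^{1/2}\tau^{1/2})$. We then give an exact semidefinite rule that discards everything the rules of Lee and Xing discard. For bounded nesting depth, its loss is $O(\Delta^{1/3}\tau^{2/3})$. Unless P = NP, no polynomial-time sphere test improves this bound by a factor $\Delta^{\varepsilon}$, even when $\tau\le 3$.

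## 1 Introduction

We study how far exact screening can be improved for the overlapping group lasso problem

$$
\min_\beta\ \tfrac12\|y-X\beta\|^2+\lambda\Omega(\beta),\qquad \Omega(\beta)=\sum_{g\in\mathcal G}\sqrt{n_g}\,\|\beta_g\|. \tag{1.1}
$$

Here $\mathcal G$ is a family of groups covering the features, and $n_g$ is the size of $g$.

Lee and Xing (2014) screen (1.1) in two steps. They derive a condition on the dual solution that forces a group to vanish. They then check it, one group at a time, on the dual polytope projection (DPP) sphere of Wang et al. (2013), which contains the dual solution. Without overlaps, checking one group at a time loses nothing. With overlaps, we may be able to prove that a coefficient is zero without knowing which of its groups is responsible.

The sphere tests for sparse group lasso of Wang and Ye (2014) and Ndiaye et al. (2016) also require one group, possibly a singleton, to pass on the whole sphere. Bai, Poon and Liang (2026) give stronger certificates for general overlaps, but evaluate them at a solution or an iterate rather than over a safe region. To our knowledge, the cost of fixing the group in advance has not been studied.

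The closest work in optimization concerns maximizing the smallest of $\Delta$ Euclidean seminorms over a ball. This problem is NP-hard, and its semidefinite relaxation has a worst-case gap of order $\Delta$ (Luo et al., 2007; see also Karnin et al., 2012). That bound promises no gain over independent tests. The gain appears when conditioning is taken into account.

We measure a rule by its *loss*: the factor by which the conditions of Lee and Xing must hold on the sphere before the rule is certain to discard a feature. Our results are the following.

1. Independent tests have loss at most $\coth(\ln2/\Delta)\approx1.44\Delta$. This is the exact worst case for even $\Delta$ (Theorem 1).
2. With collinearity at most $\tau$, their worst-case loss is $\Theta(\min\{\Delta,\sqrt{\Delta\tau}\})$ (Theorem 2). The lower bounds in both theorems hold for every sphere test that discards only whole groups.
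3. A pooled rule has loss $O(\Delta^{1/3}\tau^{2/3})$ for bounded nesting depth (Theorem 3).
4. These exponents are optimal for polynomial-time sphere tests unless P = NP (Theorem 4).

For bounded collinearity and nesting depth, the loss can therefore be reduced from $\Delta^{1/2}$ to $\Delta^{1/3}$, and efficient rules can reach no smaller power.

**Notation.** We write $x_i$ for column $i$ of $X$, and $X_g$ for the columns in $g$. A bar, as in $\bar x_i$ or $\bar X_g$, means that columns are scaled to unit length. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The unit ball of vectors supported on $g$ is $B_g$. A group is *active* if $\beta_g\ne0$.

## 2 Background: Screening Rules via Inclusive Groups

A vector $\beta$ solves (1.1), with dual solution $\theta$, if and only if

$$
y=X\beta+\lambda\theta,\qquad X^T\theta\in\partial\Omega(\beta). \tag{2.1}
$$

For a group $g$, define the Minkowski sums

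$$
V_g=\sum_{h\in\mathcal G,\ h\subsetneq g}\sqrt{n_h}\,B_h,\qquad K_g=V_g+\sqrt{n_g}\,B_g,
$$

and let $\varphi_g(\theta)=\min\{t\ge0: X_g^T\theta\in tK_g\}$. This is a seminorm. Since $K_g$ is invariant under sign changes, $\varphi_g(\theta)$ is a nondecreasing function of the numbers $|x_i^T\theta|$, $i\in g$.

The condition of Lee and Xing is $\operatorname{dist}(X_g^T\theta^*,V_g)<\sqrt{n_g}$, or equivalently $\varphi_g(\theta^*)<1$. It implies $\beta_g^*=0$. Indeed, (2.1) gives

$$
\beta_g^{*T}X_g^T\theta^*\ \ge\ \sum_{h\subseteq g}\sqrt{n_h}\,\|\beta_h^*\|,
$$

because all other groups contribute nonnegative terms. The right side is the support function of $K_g$ at $\beta_g^*$, so $\beta_g^*\neq0$ forces $\varphi_g(\theta^*)\ge1$.

A *sphere test* receives $X$, $\mathcal G$ and a ball $\Theta=\{\theta:\|\theta-\theta_0\|\le\rho\}$ with $\rho>0$. It is *exact* if each feature it discards is zero in every solution of (1.1), for all $(y,\lambda)$ whose dual solution lies in $\Theta$. DPP uses $\theta_0=\theta^*(\lambda_0)$ and $\rho=\|y\|\,|1/\lambda-1/\lambda_0|$. Our results do not depend on how the ball was obtained.

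## 3 Limits of Overlapping Group Lasso Screening

Fix a feature $j$. Let $\mathcal G_j$ be the set of groups containing it, and let $\Delta=|\mathcal G_j|$. Define

$$
I=\min_{g\in\mathcal G_j}\max_{\theta\in\Theta}\varphi_g(\theta),\qquad
M=\max_{\theta\in\Theta}\min_{g\in\mathcal G_j}\varphi_g(\theta).
$$

The *independent test* discards $j$ when $I<1$. This is the test $b'_g<\sqrt{n_g}$ of Lee and Xing, applied to every $g\in\mathcal G_j$. Their Theorems 1–3 are sufficient conditions for it. However, $M\le I$, and $M<1$ already implies $\beta_j^*=0$. We say that a rule has **loss at most $\alpha$** if it discards $j$ whenever $M<1/\alpha$.

Let $U$ be the union of the groups in $\mathcal G_j$. We define the *collinearity* and the *nesting depth* by

$$
\tau=\frac{\max_{g\in\mathcal G_j}\|\bar X_g\|}{\sigma_{\min}(\bar X_U)},\qquad
D=\max_{g\in\mathcal G_j}\ \max_{i\in g}\ \bigl|\{h\in\mathcal G: i\in h\subseteq g\}\bigr|.
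$$

We set $\tau=\infty$ if the columns in $U$ are linearly dependent. Only these columns matter, so $\tau$ can be finite when the full design has more features than samples. We have $D=1$ when no group contains another, and $D\le2$ when an $\ell_1$ penalty is added to such a system.

In §3.1 we determine the loss of the independent test. In §3.2 we reduce it, and in §3.3 we show that the reduction is optimal.

### 3.1 Screening Loss of Independent Tests

The condition of each group holds only inside a plank, that is, a region between two parallel hyperplanes. If $M$ is small, these planks cover $\Theta$. Planks far from the center can be wider, so we apply the plank theorem of Bang (1951) at every radius.

**Theorem 1.** *For every design, group system and ball,*

$$
I\le\coth(\ln2/\Delta)\,M .
$$

*For even $\Delta$, no exact sphere test that discards only whole groups has a smaller worst-case loss.*

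*Proof.* See Appendix A for the inequality and §4.1 for sharpness. ∎

For two groups the constant is $3$. The extremal examples have nearly parallel columns, and the next theorem shows how much collinearity a large loss requires.

**Theorem 2.** *If $\tau<\infty$, then*

$$
I\le12\sqrt{\Delta\tau}\,M .
$$

*Conversely, fix an integer $\Delta\ge1$ and a real $\tau\ge1$, and consider features in at most $\Delta$ groups with collinearity at most $\tau$. On this class, every exact sphere test that discards only whole groups has loss at least $\frac16\min\{\Delta,\sqrt{\Delta\tau}\}$.*

*Proof.* See Appendix B and §4.2. ∎

### 3.2 A Pooled Screening Rule

To pass these lower bounds, a rule must discard a feature without discarding any group that contains it. We do this by averaging the conditions before maximizing over the ball. Let

$$
P=\min_{\mu,\,v}\ \max_{\theta\in\Theta}\ \sum_{g\in\mathcal G_j}\mu_g\frac{\|X_g^T\theta-v_g\|^2}{n_g}, \tag{3.1}
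$$

where $\mu$ is a probability vector and $v_g\in V_g$. The *pooled rule* discards $j$ if $P<1$.

**Theorem 3.** *The pooled rule is exact, and it discards every feature discarded by Theorems 1–3 of Lee and Xing on the same ball. The number $P$ is the value of a semidefinite program of polynomial size, and*

$$
\sqrt P\ \le\ D\,\min\bigl\{4\Delta^{1/3}\tau^{2/3},\ \coth(\ln2/\Delta)\bigr\}\,M .
$$

*Proof.* See Appendix C. ∎

Any feasible $(\mu,v)$ with value below one is a valid certificate, so the program need not be solved to optimality.

### 3.3 Screening Loss of Polynomial-Time Rules

The next bound applies to all exact sphere tests. They may use dual feasibility, non-inclusive groups, or any other property of $X$ and $\mathcal G$.

**Theorem 4.** *Fix a rational $a\in[0,1)$ and $\varepsilon>0$. Unless P = NP, no polynomial-time exact sphere test discards every feature with*

$$
D=1,\qquad \tau\le3\Delta^a,\qquad M<\Delta^{-(1+2a)/3+\varepsilon}.
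$$

*Proof.* See Appendix D. ∎

For $D=1$ and $\tau\le3\Delta^a$, Theorem 3 gives loss $O(\Delta^{(1+2a)/3})$. The two theorems therefore match for every $a$. The case $a=0$ is the threshold $\Delta^{1/3}$.

## 4 Examples

Both lower bounds of §3.1 come from one construction.

**Lemma 1.** *Let $\ell_i(r)=c_i+a_i^Tr$, $1\le i\le m$, be nonconstant affine functions. Suppose that on the unit ball $\max_r|\ell_i(r)|\ge1$ for each $i$, and $\min_i|\ell_i(r)|\le1/\alpha$ for each $r$. Then for every $0<\alpha'<\alpha$ there are a ball $\Theta$ and a design with groups $\{0,1\},\dots,\{0,m\}$ such that:*

1. *feature $0$ has $M<1/\alpha'$;*
2. *each group is active for some response whose dual solution lies in $\Theta$.*

*Proof.* Write $\theta=(r,s,q)$, and let $\Theta$ be the unit ball centered at $(0,R,0)$, with $R\ge1$. Set

$$
x_0=(0,0,1/R),\qquad x_i'=(a_i,c_i/R,0),\qquad
x_i=\frac{\sqrt2\,x_i'}{\max_{\Theta}|x_i'^T\theta|}.
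$$

The denominator is at least one. Thus $\varphi_{\{0,i\}}(\theta)\le|\ell_i(r)|+(1+|c_i|)/R$ on $\Theta$, and the first claim holds for large $R$.

At a maximizer $\theta$ of $|x_i^T\theta|$ we have $q=0$. Hence $x_0^T\theta=0$, $|x_i^T\theta|=\sqrt2$, and $|x_l^T\theta|\le\sqrt2$ for all $l$. So (2.1) holds with $\beta=\operatorname{sign}(x_i^T\theta)e_i$ and $y=X\beta+\lambda\theta$. ∎

On such an instance, no exact sphere test can discard any group.

### 4.1 Different Numbers of Groups

Let $\Delta$ be even. Put $b=4^{1/\Delta}$ and $\alpha=(b+1)/(b-1)=\coth(\ln2/\Delta)$. The intervals $[b^{k-1}-1,\ b^k-1]$, $1\le k\le\Delta/2$, cover $[0,1]$. If $t_k$ is the midpoint of the $k$th interval, its half-length is $(1+t_k)/\alpha$. The $\Delta$ functions

$$
\ell_k^\pm(r)=\frac{\pm r-t_k}{1+t_k}
$$

therefore satisfy the hypotheses of Lemma 1 on $[-1,1]$. This proves sharpness in Theorem 1.

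### 4.2 Different Levels of Collinearity

Given $\Delta$ and $\tau$, put $S=\max\{1,\lfloor\min(\tau/2,\Delta)\rfloor\}$ and $T=\lfloor\Delta/S\rfloor$. For $1\le b\le T$ and $1\le k\le S$, define

$$
\ell_{b,k}(u,p)=u_b-\frac{2k-1-S}{S\sqrt T}+\frac{p_{b,k}}S .
$$

Each has maximum absolute value at least one on the unit ball. At any point of that ball, some $b$ satisfies $u_b^2+\sum_kp_{b,k}^2\le1/T$. The offset nearest to $u_b$ then gives $|\ell_{b,k}|\le2/(S\sqrt T)$. Since $ST\ge\Delta/2$ and $S\ge\min(\tau,\Delta)/4$, Lemma 1 applies with

$$
\alpha=\frac{S\sqrt T}{2}\ge\sqrt{\frac{\Delta\min(\tau,\Delta)}{32}}>\frac16\min\{\Delta,\sqrt{\Delta\tau}\}.
$$

It remains to check the collinearity. The column $x_0$ is orthogonal to the others, so $\|\bar X_g\|=1$ for each group. If $S=1$, all columns are orthogonal and the collinearity is one. Otherwise, the rows of $\bar X_U$ indexed by $p$ and $q$ form a diagonal matrix with entries at least $1/(2S)$. The collinearity is then at most $2S\le\tau$. This proves the lower bound in Theorem 2.

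**Remark.** The shared column $x_0$ is short in these examples and in Appendix D, because the condition of Lee and Xing charges all of $x_0^T\theta$ to each group. Pooling also helps with columns of equal length once this charge is shared.

Put $z=X^T\theta^*$. If $\beta_j^*\ne0$, all groups in $\mathcal G_j$ are active, and (2.1) gives $z_i^2\ge\sum_{g\in\mathcal G_j,\,g\ni i}n_g\beta_i^{*2}/\|\beta_g^*\|^2$. Hence, for every probability vector $\mu$,

$$
\sum_{i\in U}z_i^2\max_{g\in\mathcal G_j,\ g\ni i}\frac{\mu_g}{n_g}\ \ge\ 1 .
$$

We may discard $j$ if this inequality fails throughout $\Theta$. Take the identity design, the groups $\{0,i\}$ and $\theta_0=0$. Uniform weights discard feature $0$ for all $\rho<\sqrt{2\Delta}$, although no group can be discarded once $\rho\ge\sqrt2$.

## 5 Conclusion

We determined the worst-case cost of testing overlapping groups independently on a safe sphere. For $1\le\tau\le\Delta$ it is of order $\Delta^{1/2}\tau^{1/2}$. With bounded nesting depth, pooling reduces it to order $\Delta^{1/3}\tau^{2/3}$, and any further polynomial improvement is NP-hard. These are worst-case results, and we have not measured running times on data. The optimal dependence on $D$ and the exact constant for odd $\Delta\ge3$ remain open.

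## Appendix A: Proof of Theorem 1

In Appendices A–C we take $\rho=1$. Replacing $X$ by $\rho X$ and $\Theta$ by $\Theta/\rho$ changes none of $I$, $M$, $P$ and $\tau$. In Appendices A and B we may also assume $I>0$, and we scale $X$ so that $I=1$.

For $g\in\mathcal G_j$, take a subgradient of $\varphi_g$ at a maximizer over $\Theta$. Scaling it down and choosing its sign gives a vector $a_g$ with

$$
|a_g^T\theta|\le\varphi_g(\theta)\ \text{ for all }\theta,\qquad c_g:=a_g^T\theta_0\ge0,\qquad c_g+\|a_g\|=1. \tag{A.1}
$$

Let $\alpha>1$ satisfy $M\le1/\alpha$. It suffices to prove $\alpha\le\coth(\ln2/\Delta)$.

The sets $\{r:|c_g+a_g^Tr|\le1/\alpha\}$ cover the unit ball. Those with $a_g=0$ are empty. Each of the others is a plank $\{r:-a_g^Tr/\|a_g\|\in L_g\}$, where by (A.1)

$$
1+L_g=\|a_g\|^{-1}\,[\,1-1/\alpha,\ 1+1/\alpha\,].
$$

Consequently,

$$
\int_{L_g}\frac{dx}{1+|x|}\le\int_{L_g}\frac{dx}{1+x}=\ln\frac{\alpha+1}{\alpha-1}. \tag{A.2}
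$$

Bang's theorem states that finitely many planks covering a ball have total width at least its diameter. For $0<s\le1$, the planks given by the intervals $L_g\cap[-s,s]$ cover the ball of radius $s$. So if $h(x)$ counts the intervals $L_g$ containing $x$, then $\int_{-s}^s(h(x)-1)\,dx\ge0$.

On $[-1,1]$ we have

$$
\frac1{1+|x|}=\frac12+\int_{|x|}^1\frac{ds}{(1+s)^2},
$$

which is a nonnegative mixture of indicators of the intervals $[-s,s]$. Together with (A.2), this gives

$$
2\ln2=\int_{-1}^1\frac{dx}{1+|x|}\le\int_{-1}^1\frac{h(x)\,dx}{1+|x|}\le\Delta\ln\frac{\alpha+1}{\alpha-1}.
$$

This is equivalent to $\alpha\le\coth(\ln2/\Delta)$. ∎

## Appendix B: Proof of Theorem 2

We first find a point at which few groups have small $\varphi_g$, and then repair those groups.

The first step uses an affine form of the strong polarization inequality. The method of proof is not ours. The critical points go back to Ball (2001), and summing over them with the Euler–Jacobi formula is the idea of Martínez and Ortega-Moreno (2026).

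**Lemma 2.** *For unit vectors $a_1,\dots,a_m$, real numbers $c_1,\dots,c_m$ and $\gamma>0$, there is a vector $r$ with*

$$
\frac{\|r\|^2}{\gamma}+\gamma\sum_{i=1}^m\frac1{(c_i+a_i^Tr)^2}\le2m .
$$

*Proof.* We use the following case of the Euler–Jacobi formula (Griffiths and Harris, 1978, Chapter 5). Suppose that $m$ quadratic polynomials on $\mathbb C^m$ have no common zero at infinity, and that their Jacobian determinant $\mathcal J$ is nonzero at every common zero. Then $\sum_w f(w)/\mathcal J(w)=0$ for every polynomial $f$ of degree at most $m-1$, where the sum is over the common zeros.

Assume first that the Gram matrix $G$ of the $a_i$ is positive definite. Put $t_i(w)=c_i+(Gw)_i$, and consider the system

$$
w_i\,t_i(w)=\gamma,\qquad 1\le i\le m. \tag{B.1}
$$

A zero at infinity would be a nonzero $w\in\mathbb C^m$ with $w_i(Gw)_i=0$ for all $i$. This forces $\sum_i\overline{w_i}(Gw)_i=0$, which is impossible.

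In each open orthant of $\mathbb R^m$, the function $\frac12w^TGw+c^Tw-\gamma\sum_i\ln|w_i|$ attains a minimum, and the minimizer solves (B.1). By Bézout's theorem, these $2^m$ points are all the solutions. At each of them,

$$
\mathcal J(w)=H(w)\prod_it_i(w),\qquad H(w)=\det\bigl(\mathrm{Id}+\gamma^{-1}\operatorname{diag}(w_i^2)\,G\bigr)>0 .
$$

Choose a solution at random with probability proportional to $1/H(w)$. Apply the formula to $f=\prod_{k\ne i}t_k$ and to $f=\prod_{k\ne i,l}t_k$. Since $1/t_i=w_i/\gamma$, we obtain $\mathbb Ew_i=0$ and $\mathbb Ew_iw_l=0$ for $i\ne l$. Taking expectations in (B.1) now gives $\mathbb Ew_i^2=\gamma$.

Let $r=\sum_iw_ia_i$. Then $c_i+a_i^Tr=t_i$, $\mathbb E\|r\|^2=m\gamma$ and $\mathbb Et_i^{-2}=1/\gamma$. The left side of the claimed inequality thus has mean $2m$, so some solution satisfies it.

For general $a_i$, apply this case to the linearly independent unit vectors $(\sqrt{1-\epsilon^2}\,a_i,\ \epsilon e_i)$. The resulting points have norm at most $\sqrt{2m\gamma}$. Take a convergent subsequence as $\epsilon\to0$ and drop the added coordinates. ∎

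The repair step is as follows. For every $\theta$ and every nonnegative $\delta\in\mathbb R^U$, there is a vector $d$ with

$$
|\bar x_i^T(\theta+d)|=|\bar x_i^T\theta|+\delta_i\quad(i\in U),\qquad \|d\|\le\frac{\|\delta\|}{\sigma_{\min}(\bar X_U)}. \tag{B.2}
$$

Indeed, take the minimum-norm solution of $\bar x_i^Td=\pm\delta_i$, with signs matching those of $\bar x_i^T\theta$. This step decreases no $\varphi_g$ with $g\in\mathcal G_j$.

*Proof of the inequality in Theorem 2.* Put $\nu=1/(12\sqrt{\Delta\tau})$, and take $a_g$ as in (A.1). If $\|a_g\|<1/4$, then $\varphi_g>1/2>\nu$ throughout $\Theta$.

Apply Lemma 2 to the remaining groups, with the functions $(c_g+a_g^Tr)/\|a_g\|$ and $\gamma=1/(8\Delta)$. We obtain $r$ with $\|r\|\le1/2$ and, summing over these groups,

$$
\sum_g\varphi_g(\theta_0+r)^{-2}\le16\sum_g\frac{\|a_g\|^2}{(c_g+a_g^Tr)^2}\le256\Delta^2 .
$$

The set $F=\{g\in\mathcal G_j:\varphi_g(\theta_0+r)<\nu\}$ therefore has at most $256\nu^2\Delta^2$ elements. Set

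$$
\delta_i=4\nu\max_{g\in F,\ g\ni i}\frac{|\bar x_i^Ta_g|}{\|a_g\|},
$$

where an empty maximum is zero. Then $\|\delta\|\le4\nu\sqrt{|F|}\max_{g\in\mathcal G_j}\|\bar X_g\|$. Applying (B.2) at $\theta_0+r$ gives $\|d\|\le64\nu^2\Delta\tau<1/2$, so $\theta=\theta_0+r+d$ lies in $\Theta$.

Groups outside $F$ still have $\varphi_g(\theta)\ge\nu$. For $g\in F$, monotonicity and (A.1) give

$$
\varphi_g(\theta)\ge4\nu\,\varphi_g(a_g/\|a_g\|)\ge4\nu\|a_g\|\ge\nu .
$$

Hence $M\ge\nu$. ∎

## Appendix C: Proof of Theorem 3

**Exactness and comparison.** If $P<1$, some $g\in\mathcal G_j$ satisfies $\|X_g^T\theta^*-v_g\|<\sqrt{n_g}$, so $\beta_j^*=0$.

The rules of Lee and Xing require a group $g$ and a vector $v_g\in V_g$ with $\|X_g^T\theta_0-v_g\|+\rho\|X_g\|_F<\sqrt{n_g}$. Putting all the weight on that group gives $P<1$.

**Computation.** Substitute $p_g=\mu_gv_g$. The constraint $p_g\in\mu_gV_g$ is a system of second-order cone constraints. Let $e$ stack the vectors $\mu_gX_g^T\theta_0-p_g$, let $A$ stack the matrices $\mu_gX_g^T$, and let $Q$ be block diagonal with blocks $\mu_gn_g\mathrm{Id}$. The inner maximum in (3.1) is

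$$
\max_{\|r\|\le1}(e+Ar)^TQ^{+}(e+Ar).
$$

By the S-lemma and a Schur complement (Boyd and Vandenberghe, 2004, Appendices A–B), this is at most $t$ if and only if some $s\ge0$ satisfies

$$
\begin{pmatrix}t-s&0&e^T\\0&s\,\mathrm{Id}&A^T\\e&A&Q\end{pmatrix}\succeq0 .
$$

This matrix is linear in $(t,s,\mu,p)$.

**Loss.** We use Gaussian rounding, as do Luo et al. (2007) and Karnin et al. (2012). We allow some coordinates to come out too small, and repair them by (B.2). At level $\nu$, a coordinate fails with probability of order $\nu$ and needs a correction of relative size $\nu$. The squared cost is of order $\nu^3$, which produces the exponent $2/3$.

**Lemma 3.** *Suppose $\kappa=\|\bar X_U\|/\sigma_{\min}(\bar X_U)$ is finite, and put $\nu=(6\kappa)^{-2/3}$. For every random point $\vartheta$ of $\Theta$, there is a point $\theta\in\Theta$ with*

$$
(x_i^T\theta)^2\ge\nu^2\,\mathbb E(x_i^T\vartheta)^2\qquad\text{for all }i\in U .
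$$

*Proof.* Let $Y=\mathbb E(\vartheta-\theta_0)(\vartheta-\theta_0)^T$, so that $\operatorname{tr}Y\le1$. Put

$$
c_i=\bar x_i^T\theta_0,\qquad\sigma_i=(\bar x_i^TY\bar x_i)^{1/2},\qquad b_i=|c_i|+\sigma_i .
$$

Then $\mathbb E(\bar x_i^T\vartheta)^2\le b_i^2$ and $\sum_i\sigma_i^2\le\|\bar X_U\|^2$. Draw $\zeta\sim N(0,Y/4)$ and set $\delta_i=(\nu b_i-|c_i+\bar x_i^T\zeta|)_+$.

If $\sigma_i=0$, then $\delta_i=0$ almost surely. Otherwise let $u=b_i/\sigma_i$. Since $\nu<1/2$, the interval $[-\nu b_i,\nu b_i]$ is at distance at least $\sigma_i(u-2)_+/2$ from $c_i$. On this interval, the density of $c_i+\bar x_i^T\zeta$ is thus at most $\sqrt{2/\pi}\,\sigma_i^{-1}e^{-(u-2)_+^2/2}$. It follows that

$$
\mathbb E\delta_i^2\le\tfrac23\sqrt{2/\pi}\;u^3e^{-(u-2)_+^2/2}\;\nu^3\sigma_i^2\le9\nu^3\sigma_i^2,
$$

where the factor depending on $u$ is largest at $u=3$.

Apply (B.2) at $\theta_0+\zeta$. Then $\mathbb E\|d\|\le3\nu^{3/2}\kappa=1/2$, and also $\mathbb E\|\zeta\|\le1/2$. For some outcome, the point $\theta=\theta_0+\zeta+d$ therefore lies in $\Theta$. It satisfies $|\bar x_i^T\theta|\ge\nu b_i$ for all $i\in U$. ∎

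For $g\in\mathcal G_j$, write $X_g^T\theta=\sum_{h\subseteq g}\xi^h$ with $\xi^h\in\varphi_g(\theta)\sqrt{n_h}B_h$. Each coordinate occurs in at most $D$ terms, and $\sum_{h\subseteq g}n_h\le Dn_g$. By the Cauchy–Schwarz inequality,

$$
\|X_g^T\theta\|\le D\sqrt{n_g}\,\varphi_g(\theta). \tag{C.1}
$$

Taking $v=0$ and a point mass $\mu$ in (3.1) gives $\sqrt P\le DI$. Theorem 1 then yields the second bound in the minimum.

For the first bound, assume $\tau<\infty$ and again take $v=0$. By the minimax theorem, there is a random point $\vartheta$ of $\Theta$ with $\mathbb E\|X_g^T\vartheta\|^2\ge Pn_g$ for every $g\in\mathcal G_j$. Lemma 3 and (C.1) give $M\ge(6\kappa)^{-2/3}\sqrt P/D$.

Finally, $\bar X_U\bar X_U^T\preceq\sum_{g\in\mathcal G_j}\bar X_g\bar X_g^T$, so $\kappa\le\sqrt\Delta\,\tau$. The bound follows because $6^{2/3}<4$. The slack in this constant also shows that solving the program to a fixed additive accuracy attains loss $4D\Delta^{1/3}\tau^{2/3}$. ∎

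## Appendix D: Proof of Theorem 4

We reduce from not-all-equal 3-SAT, which is NP-complete (Schaefer, 1978). An instance has $n\ge4$ variables and $O(n^3)$ clauses. Each clause is a linear form $\pm u_k\pm u_l\pm u_m$ in three distinct variables. An assignment $u\in\{\pm1\}^n$ is satisfying if every clause takes the value $\pm1$.

**Construction.** We assign *forbidden intervals* to linear forms:

- each variable $u_k$ has $[-3/4,3/4]$, $[5/4,n]$ and $[-n,-5/4]$;
- each clause has $[2,4]$ and $[-4,-2]$.

Fix an integer $C>5/\varepsilon$, and put

$$
L=4n^C,\qquad\eta=1/\lfloor L^a\rfloor,\qquad R=n^2L .
$$

Create a *grid feature* $i=(\ell,t)$ for each of these forms $\ell$ and each $t\in L^{-1}\mathbb Z$ in a forbidden interval of $\ell$. Their number $\Delta$ satisfies $L\le\Delta=O(n^3L)$. Add two features $0$ and $*$, and put $W=32n\Delta$.

Write $\theta=(u,p,s,q,q')$, with $u\in\mathbb R^n$ and $p\in\mathbb R^\Delta$. Let $\Theta$ have center $(0,0,R,0,0)$ and radius $n$. Define the columns by

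$$
x_i^T\theta=8\bigl(\ell(u)-ts/R+\eta p_i\bigr),\qquad x_0^T\theta=\frac q{nL},\qquad x_*^T\theta=Wq' .
$$

The groups are the pairs $\{0,i\}$ and one further group $h$. The group $h$ contains $*$ and all grid features, and it is padded to size $W^2$ with features whose columns are zero. This instance is rational and can be built in polynomial time.

Feature $0$ lies in $\Delta$ groups and has $D=1$. Its column is orthogonal to the others, so $\|\bar X_{\{0,i\}}\|=1$. Since $\|x_i\|\le24$, the rows of $\bar X_U$ indexed by $p$ and $q$ form a diagonal matrix with entries at least $\eta/3$. Hence $\tau\le3/\eta\le3\Delta^a$.

**Unsatisfiable instances.** Let $\theta\in\Theta$. Some form $\ell(u)$ lies in one of its forbidden intervals. Indeed, if no variable does, every $u_k$ is within $1/4$ of $\pm1$. The rounded assignment violates a clause, and that clause has $|\ell(u)|\in[9/4,15/4]$.

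Put $K=\lceil(\eta L)^{2/3}\rceil\le L$ and $\omega=\eta^{2/3}L^{-1/3}$. Since $\eta L\ge1$,

$$
K/L\le2\omega,\qquad\eta/\sqrt K\le\omega,\qquad1/L\le\omega .
$$

The forbidden interval has length greater than one and its endpoints lie on the grid. It therefore contains $K$ grid points $t$ with $|\ell(u)-t|\le K/L$. Because $\|p\|\le n$, one of the corresponding features $i$ has $|p_i|\le n/\sqrt K$. We also have $|t(s/R-1)|\le1/L$ and $|x_0^T\theta|\le1/L$. Thus

$$
\varphi_{\{0,i\}}(\theta)\le|x_i^T\theta|+|x_0^T\theta|\le8(n+3)\omega+\omega\le15n\omega .
$$

It follows that

$$
M=O\bigl(nL^{-(1+2a)/3}\bigr)=O\bigl(n^4\Delta^{-(1+2a)/3}\bigr).
$$

Since $\Delta^\varepsilon\ge n^5$, we get $M<\Delta^{-(1+2a)/3+\varepsilon}$ for all large $n$.

**Satisfiable instances.** Let $u$ be a satisfying assignment, and take $p=0$ and $s=R$. The numbers $z_i=x_i^T\theta=8(\ell(u)-t)$ satisfy $2\le|z_i|\le16n$, so $\|z\|\le W/2$.

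For a parameter $\beta_0>0$, let $b_i>0$ be the unique solution of

$$
\frac{\sqrt2\,b_i}{\sqrt{b_i^2+\beta_0^2}}+Wb_i=|z_i| .
$$

Then $(2-\sqrt2)/W\le b_i\le|z_i|/W$, and so $\|b\|\le1/2$. Set $\beta_i=\operatorname{sign}(z_i)b_i$, give feature $*$ the coefficient $\beta_*=\sqrt{1-\|b\|^2}$, and set the padding coefficients to zero.

Every group is active and $\|\beta_h\|=1$. Hence $\Omega$ is differentiable at $\beta$. Its partial derivatives vanish on the padding features, and the others are

$$
\partial_i\Omega=z_i,\qquad\partial_*\Omega=W\beta_*,\qquad\partial_0\Omega=\sum_i\frac{\sqrt2\,\beta_0}{\sqrt{b_i^2+\beta_0^2}} .
$$

The lower bound on $b_i$ does not depend on $\beta_0$, so we can choose $\beta_0>0$ with $\partial_0\Omega\le1/(nL)$. Put $q=nL\,\partial_0\Omega$ and $q'=\beta_*$. Then $X^T\theta=\nabla\Omega(\beta)$ and $\|\theta-\theta_0\|^2\le n+2\le n^2$.

By (2.1), $\beta$ solves (1.1) for $y=X\beta+\lambda\theta$, with dual solution in $\Theta$. Since $\beta_0\neq0$, an exact sphere test must keep feature $0$.

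For all large $n$, a test with the guarantee in Theorem 4 would thus discard feature $0$ exactly when the instance is unsatisfiable. This would imply P = NP. ∎
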